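# Connectionist Model Generation: Exact Cores and the Rate of Forgetting

Claude

*Autonomous unpublished manuscript*

**Abstract**

The core method computes the single-step operator of a propositional logic program exactly. For first-order programs it fixes an embedding of interpretations into $\mathbb R^m$ and approximates. We ask which programs have an exact core, and how small it can be, if the embedding may be chosen to suit the program.

For arbitrary injective embeddings and networks of ReLU, threshold and product units, of any depth and with exact real arithmetic, we determine the least size up to a constant factor for every program. It is given by a combinatorial invariant which measures how fast the operator erases information. In this model, one network with $O(\sqrt n)$ units is an exact core for all programs on $n$ ground atoms, and the order $\sqrt n$ is optimal.

For continuous embeddings and locally finite acyclic programs, we show that an exact core with any of the usual activation functions exists only if a linear one does. This happens precisely when the operator is injective on the range of one of its iterates.

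*Key words:* Connectionist Model Generation, Neural-Symbolic Integration, First-Order Logic Programs, Exact Representation

## 1. Introduction

A connectionist system which reasons with symbolic knowledge needs two things: a way of writing symbolic states as activation vectors, and a network which transforms these vectors correctly. In the core method, the states are the interpretations of a logic program and the transformation is its single-step operator. Iterating the network then generates a model.

For propositional programs the network can be exact [8]. For first-order programs, interpretations are encoded as points of a Cantor set and the operator is approximated [9]. Bader, Hitzler and Hölldobler [1] made this constructive, with one hidden unit for each of the $2^n$ interpretations of the $n$ most important atoms. They also distributed the embedding over several real numbers in order to gain precision. This has a side effect which they do not pursue: under their two-dimensional embedding, the operator of their running example is an affine map. For this program, a suitable embedding removes both the approximation and the hidden layer.

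How far does this go? *Which programs have an exact finite core under some embedding, and how large must it be?* The embedding may contain everything that will ever be derived from an interpretation, so the difficulty of deduction is no obstacle. The obstacle is that two interpretations with the same consequences must be sent to the same vector. The network has to forget whatever the program forgets.

After the preliminaries in Section 2, we define in Section 3 a number $\varphi(T)$ which measures how fast a map $T$ forgets. In Section 4 we show that the least size of an exact core with ReLU, threshold and product units, over all injective embeddings, lies between $\varphi(T)-5$ and $12\varphi(T)$. In Section 5 we require the embedding to be continuous, as in [1], and characterize the locally finite acyclic programs which then have exact cores. In Section 6 we evaluate the invariant. On $n$ atoms, the worst-case size is $\Theta(\sqrt n)$, and a single clause with one conjunction needs $\Theta((n\log n)^{1/3})$ units. Sections 7 and 8 discuss further and related work, and Section 9 concludes.

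All results concern representability in exact real arithmetic. We do not claim that the embeddings are efficiently computable or tolerate noise.

## 2. Technical Preliminaries

We put $\mathbb N=\{0,1,\dots\}$ and take logarithms to base 2. For a map $T:X\to X$, the *orbit* of $x$ is $x,Tx,T^2x,\dots$, and $x$ is *periodic* if $T^kx=x$ for some $k\ge1$. Distinct points with the same image are *siblings*. Two points $x,x'$ *merge* if $T^kx=T^kx'$ for some $k$.

### 2.1. Logic Programs

An *interpretation* is a subset of the countable Herbrand base. The set $\mathcal I$ of all interpretations carries the product topology. For a program $P$, possibly infinite, $T_P(I)$ is the set of heads of those ground instances of clauses whose bodies are true in $I$. We fix an enumeration $A_1,A_2,\dots$ of the ground atoms, that is, a bijective level mapping.

**Definition 1** *$P$ is* acyclic *if in every ground clause the body atoms precede the head. It is* locally finite *if every ground atom occurs in the bodies of only finitely many ground clauses. The* truncation *$T_{P,n}$ is the map $I\mapsto T_P(I)\cap\{A_1,\dots,A_n\}$ on the subsets of $\{A_1,\dots,A_n\}$.*

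A finite program is locally finite if every variable of a clause occurs in each of its body literals. If $P$ is acyclic and $I,J$ agree on the first $n$ atoms, then $T_P(I),T_P(J)$ agree on the first $n+1$. Hence $T_P$ is continuous and has a unique fixed point $M$, and $T_P^k(I)$ agrees with $M$ on the first $k$ atoms.

**Example 2** The following programs are acyclic and locally finite. The first is the running example of [1].

$$\begin{aligned}
P_1&=\{\,e(0).\quad e(s(X))\leftarrow o(X).\quad o(X)\leftarrow\neg e(X).\,\}\\
P_2&=\{\,p(s(s(X)))\leftarrow p(s(X))\wedge p(X).\,\}\\
P_3&=\{\,q(s(X),Y)\leftarrow q(X,s(Y)).\,\}
\end{aligned}$$

The atoms are ordered as $e(0),o(0),e(s(0)),\dots$ for $P_1$ and by term depth for $P_2$. For $P_3$, the atoms $q(s^i(0),s^j(0))$ are ordered by $i+j$ and then by $i$. ⋆

### 2.2. Artificial Neural Networks

A *core of dimension $m$* is a feed-forward network computing a map $F:\mathbb R^m\to\mathbb R^m$. Its $N$ hidden units are linearly ordered, and each receives affine combinations of the inputs and the earlier hidden units. The outputs are affine combinations of the inputs and all hidden units. The *size* of the core is $m+N$.

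**Definition 3** *A core is* algebraic *if each hidden unit computes $R(a)=\max(0,a)$ (a ReLU), the indicator of $a>0$ (a threshold), or a product $aa'$, where $a,a'$ are affine combinations as above. It is* tame *if $F$ is definable in an o-minimal expansion of the real field.*

The real field with exponentiation and restricted analytic functions is o-minimal [4]. Hence all finite networks of ReLU, threshold, product, logistic, Gaussian and raised cosine units are tame, also with softmax or winner-take-all layers.

We use two facts about definable maps [3, Chapters 3, 4 and 7].

- A definable set can be partitioned into finitely many cells, which are locally closed $C^1$ submanifolds, such that finitely many given definable maps are $C^1$ on each cell. Refining by induction on the dimension, we may assume that they have constant rank on each cell.
- If $F$ and $D\ne\emptyset$ are definable, then $\{v: F^{-1}(v)\cap D\text{ is infinite}\}$ is definable and is empty or of smaller dimension than $D$.

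We also use Bézout's inequality in the form given by Heintz [7]. Define the degree of a closed subvariety of $\mathbb C^d$ as the sum of the degrees of its irreducible components. Then $\deg(V\cap V')\le\deg V\cdot\deg V'$.

## 3. Exact Cores

Throughout, $X$ is a non-empty set of at most continuum cardinality. The maps $T:X\to X$ of interest are $T_P$ and $T_{P,n}$.

**Definition 4** *A core computing $F$ is* exact *for $T$ if there is an injective map $h:X\to\mathbb R^m$, the* embedding*, with $F(h(x))=h(Tx)$ for all $x$. We write $\operatorname{size}(T)$ for the least size of an exact algebraic core, or $\infty$ if there is none.*

**Example 5** The two-dimensional embedding of [1] assigns the weight $4^{-(k+1)}$ to $e(s^k(0))$ in the first coordinate and to $o(s^k(0))$ in the second. Under it, $F(x,y)=(\frac14+\frac y4,\ \frac13-x)$ is an exact core for $T_{P_1}$. ⋆

The information lost in passing from $x$ to $Tx$ is what is needed to tell $x$ from its siblings. We measure it by the length of a name.

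**Definition 6** *A* naming *$\nu$ assigns to every $x\in X$ a finite or infinite binary word, such that siblings have different names and periodic points have the empty name. Let $c\ge1$ and $m\ge0$ be integers. We say that $T$* forgets at rate $c$ with $m$ exceptions *if there is a naming such that every $x$ has a set $E_x\subseteq\mathbb N$ of at most $m$ times with*

$$\sum_{t<k,\ t\notin E_x}|\nu(T^tx)|\le ck\qquad\text{for all }k\ge1.\tag{1}$$

*The least possible value of $m+c$ is denoted by $\varphi(T)$, with $\varphi(T)=\infty$ if there is none.*

**Example 7** If every point has at most $2^c$ preimages, then $T$ forgets at rate $c$ without exceptions. If $T$ is injective on $T^r(X)$, it forgets at rate 1 with $r$ exceptions: give the points of $T^r(X)$ the empty name and all other points distinct infinite names. ⋆

## 4. Connectionist Representation under Arbitrary Embeddings

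### 4.1. The Underlying Intuition

A network can forget in two ways. It can use different linear pieces at two siblings, which erases about one bit per hidden unit and step. It can also project a coordinate away, which erases any amount of information but costs a dimension. The two can be combined: a few bits per step are collected in a register, which is cleared later. This is why (1) bounds only an average.

Turning this picture into a proof requires some care in both directions. A network identifies a point among its siblings only through the computation leading to it, whereas a name must not depend on that history. We resolve this in Section 4.2 by averaging over all histories. Conversely, the collection of bits must be planned consistently for all orbits. In Section 4.3 we treat this as a scheduling problem in reversed time.

### 4.2. From Cores to Names

Let $X^*$ be the set of non-periodic points.

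**Lemma 8** *Let $T$ have an exact algebraic core of dimension $m$ with $N$ hidden units. Then there are sets $E_x\subseteq\mathbb N$ with $|E_x|\le m$ and a function $\pi:X^*\to[0,1]$ such that*

$$\sum_{u\in X^*,\ Tu=v}\pi(u)\le1\quad\text{for all }v\in X,\tag{2}$$

$$\prod_{t<k,\ t\notin E_x}\pi(T^tx)\ge2^{-(N+4)k}\quad\text{whenever }x,\dots,T^{k-1}x\in X^*.\tag{3}$$

**Proof** We identify $X$ with $h(X)$, so that $T$ is a restriction of $F$. Let $N_2$ be the number of product units and $N_1=N-N_2$.

*Modes and degrees.* A *mode* replaces each ReLU by $0$ or by its argument, and each threshold by $0$ or $1$. There are $2^{N_1}$ modes. Each defines a polynomial map $\mathbb C^m\to\mathbb C^m$, and at every real point $F$ agrees with one of these maps. For a sequence $w$ of $k$ modes and $j\le k$, let $\Phi_j$ be the composition of the first $j$ maps.

Lift $\mathbb C^m$ to $\mathbb C^{m+kN}$ by adjoining the values of all hidden units in the $k$ rounds. The lift is isomorphic to $\mathbb C^m$. It is cut out by linear equations and $kN_2$ equations of degree at most two, and every $\Phi_j$ is affine in the new coordinates. For a subvariety $W\subseteq\mathbb C^m$, let $\deg_wW$ be the degree of its lift. Bézout's inequality gives

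$$\deg_w\Phi_k^{-1}(v)\le2^{kN_2},\qquad \deg_w\big(W\cap\Phi_j^{-1}(u)\big)\le\deg_wW.\tag{4}$$

*The exceptional times.* For $x\in X$, fix a sequence of modes realizing $F$ along the orbit of $x$. The varieties $\Phi_t^{-1}(T^tx)$ increase with $t$. Choose $\{x\}=W_0\subseteq W_1\subseteq\cdots$, where $W_t$ is an irreducible component of $\Phi_t^{-1}(T^tx)$, and put $E_x=\{t:W_t\ne W_{t+1}\}$. Each strict inclusion raises the dimension, so $|E_x|\le m$.

Conditions (2) and (3) are conjunctions of closed conditions on finitely many values of $\pi$; for (2), take finite subsums. By compactness of $[0,1]^{X^*}$, it suffices to satisfy the conditions which involve only points of a given finite set $X_0\subseteq X^*$.

*Tokens.* A *token at $v$* is a triple $(w,j,W)$ carrying a positive weight, where $w$ is a finite sequence of modes, $j\le|w|$, and $W$ is an irreducible subvariety of $\Phi_j^{-1}(v)$. Its *mass* is its weight times $\deg_wW$. If $j\ge1$ and $\Phi_{j-1}$ is constant on $W$ with value $u$, the token *points to* $u$. If $j\ge1$ and $\Phi_{j-1}$ is not constant on $W$, it is *undecided*.

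We place at every $v\in X$ a multiset of tokens of total mass at most 1. First, for every $k\ge1$, every $w$ of length $k$ and every component $W$ of $\Phi_k^{-1}(v)$, the point $v$ receives a *fresh* token $(w,k,W)$ of weight $2^{-(N+2)k}$. By (4), the fresh tokens have mass at most $\sum_{k\ge1}4^{-k}=1/3$.

Each $u\in X_0$ also inherits tokens from $Tu$. This recursion is well founded, since every orbit leaves $X_0$. Let $\pi(u)$ be the total mass of the tokens at $Tu$ which point to $u$.

- For each token $(w,j,W)$ pointing to $u$, the point $u$ inherits $(w,j-1,W)$, with the weight divided by $3\pi(u)$.
- For each undecided token $(w,j,W)$ and each component $W'$ of $W\cap\Phi_{j-1}^{-1}(u)$, it inherits $(w,j-1,W')$, with the weight divided by 3.

Each kind contributes mass at most $1/3$, the second by (4). So the total mass at $u$ is at most 1. A token points to at most one point, which proves (2).

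*Following one token.* Let $x,\dots,T^{k-1}x\in X_0$, and let $w$ consist of the first $k$ modes fixed for $x$. Start with the fresh token $(w,k,W_k)$ at $T^kx$, and suppose that it has led to $(w,t+1,W_{t+1})$ at $T^{t+1}x$.

If $t\notin E_x$, this token points to $T^tx$. If $t\in E_x$, it is undecided, since otherwise $W_{t+1}\subseteq\Phi_t^{-1}(T^tx)$ would contradict the maximality of $W_t$. In that case $W_t$ is a component of $W_{t+1}\cap\Phi_t^{-1}(T^tx)$. In both cases $T^tx$ inherits $(w,t,W_t)$.

Thus $x$ holds a token of weight

$$2^{-(N+2)k}\,3^{-k}\Big/\prod_{t<k,\ t\notin E_x}\pi(T^tx).$$

This weight is at most 1, which proves (3). □

**Proposition 9** *If $T$ has an exact algebraic core of dimension $m$ with $N$ hidden units, then $T$ forgets at rate $N+5$ with $m$ exceptions.*

**Proof** List the non-periodic preimages $u$ of a given point which have $\pi(u)>0$, in order of non-increasing $\pi$. By (2), the $i$-th has $\pi(u)\le1/i$. Name it by the binary expansion of $i$, which is non-empty and has length at most $1+\log(1/\pi(u))$. Give the remaining non-periodic points distinct infinite names, and the periodic points the empty name. A point has at most one periodic preimage, so this is a naming. Taking logarithms in (3), applied to the non-periodic initial part of $x,\dots,T^{k-1}x$, gives (1) with $c=N+5$. □

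### 4.3. From Names to Cores

Let $T$ forget at rate $c$ with $m$ exceptions. Split every finite name $\nu(x)$ into a *head* of fewer than $c$ bits and $b(x)$ *blocks* $d_1(x),\dots,d_{b(x)}(x)$ of $c$ bits each. We read blocks as integers in $[0,2^c)$. For an infinite name, put $b(x)=\infty$ and let the head be empty. Then (1) gives

$$\sum_{t<k,\ t\notin E_x}b(T^tx)\le k.\tag{5}$$

The construction has four steps: (i) schedule the blocks, (ii) allocate registers, (iii) construct the embedding, and (iv) construct the core.

**Schedule the blocks.** The number $r(x,t)$ below says how many blocks of the name of $T^tx$ are already held in a register in state $x$. We write $r(x)$ for the sequence $(r(x,t))_{t\ge0}$.

**Lemma 10** *There are $r(x,t)\in\mathbb N\cup\{\infty\}$, with $r(x,t)\le b(T^tx)$, such that for every $x$:*

*(a) $r(x)$ arises from $q(x):=(b(x),r(Tx,0),r(Tx,1),\dots)$ by lowering at most one finite entry by 1;*

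*(b) at most $m$ entries of $r(x)$ are non-zero.*

**Proof** Let $r(x,t)$ range over $\{0,\dots,b(T^tx)\}$ if $b(T^tx)$ is finite, and over $\{0,\infty\}$ otherwise. These sets are finite, and a violation of (a) or (b) is witnessed by finitely many entries. By compactness, it suffices to satisfy (a) and (b) for all $x$ in a finite set $X_0$.

Put $r(x)=0$ if $x\notin X_0$ or $x$ is periodic. For periodic $x$ this satisfies both conditions. For the other points, obtain $r(x)$ recursively from $q(x)$ by lowering a smallest positive finite entry, if there is one. Then (a) holds.

For a sequence $a$, let $S_i(a)$ be the least sum which can be obtained by deleting at most $i$ entries. If $0<S_i(q(x))<\infty$, we can delete the $i$ largest entries while keeping the lowered one. Hence in all cases

$$S_i(r(x))\le\max\big(0,\ S_i(q(x))-1\big).$$

Moreover, $S_i(q(x))$ is at most $b(x)+S_i(r(Tx))$, and for $i\ge1$ it is at most $S_{i-1}(r(Tx))$.

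Fix $x\in X_0$, and let $L$ be the first time at which its orbit is outside $X_0\cap X^*$. Put $i_t=m-|E_x\cap[0,t)|$ and $s_t=S_{i_t}(r(T^tx))$. Put $b_t=0$ for $t\in E_x$, and $b_t=b(T^tx)$ otherwise. Then $s_L=0$, and $s_t\le\max(0,s_{t+1}+b_t-1)$ for $t<L$. Therefore

$$s_0\le\max_{0\le k\le L}\ \sum_{t<k}(b_t-1)=0$$

by (5). This is (b). □

**Allocate registers.** Say that $u$ is *stored at* $x$ if $u=T^tx$ and $r(x,t)>0$. Such a point $u$ is not periodic, so $t$ is unique. By (a), $u$ remains stored along the orbit from $x$ up to and including $u$.

On the points which are stored somewhere, join two by an edge if they are stored at a common $x$. Then one of them, $u'$, lies on the orbit of the other, $u$, and both are stored at $u$. By (b), every vertex has at most $m-1$ neighbours on its own orbit. So every finite subgraph can be coloured greedily with $m$ colours, taking later points of an orbit first. A graph is $m$-colourable if all its finite subgraphs are [2], so we may fix a colouring by $1,\dots,m$.

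Let $B=2^{c+1}$. For $u$ with a finite name, put

$$\operatorname{val}(u,0)=0,\qquad \operatorname{val}(u,j)=\frac{\operatorname{val}(u,j-1)+1+d_j(u)}{B}\quad(1\le j\le b(u)).$$

This is a rational number in $[0,1)$ whose base-$B$ digits determine $j$ and $d_1(u),\dots,d_j(u)$. For an infinite name, let $\operatorname{val}(u,\infty)$ be an irrational number in $(0,1)$ which determines the name.

Define $y_i(x)=\operatorname{val}(T^tx,r(x,t))$ if the point $T^tx$ is stored at $x$ and has colour $i$. Put $y_i(x)=0$ if there is no such point. If entry $t$ of $q(x)$ is lowered from $j$ to $j-1$, put $d(x)=d_j(T^tx)$. If no entry is lowered, put $d(x)=0$.

There are bits $\alpha_i,\beta_i,\gamma_i$, depending on $x$, such that

$$y_i(Tx)=\alpha_i\,y_i(x)+\beta_i\,\frac{y_i(x)}B+\gamma_i\,\frac{1+d(x)}B.\tag{6}$$

Indeed, if no point of colour $i$ is stored at $Tx$, take $(0,0,0)$. Otherwise consider the entry of $q(x)$ belonging to that point. Take $(1,0,0)$ if it is not lowered, $(0,1,1)$ if it is lowered to a positive value, and $(0,0,1)$ if it is lowered to zero.

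**Construct the embedding.** Call $x,x'$ *connected* if their orbits intersect. Let $g:X\to\mathbb R$ be constant on the connected components and different on different ones.

Consider one component, and let $\ell$ be the length of its cycle, with $\ell=0$ if it has none. Fix $x_0$ in it, and put $\tau(x)=j-i\in\mathbb Z/\ell\mathbb Z$ whenever $T^ix=T^jx_0$. This is well defined, $\tau(Tx)=\tau(x)+1$, and points of the component with equal $\tau$ merge. Mark $x$ if $\ell>0$ and $\tau(x)=0$, or if $\ell=0$ and $\tau(x)$ is a perfect square. Within a component, the sequence of marks along the orbit of $x$ determines $\tau(x)$.

The *instruction* of $x$ is a word of $K=4m+2c+2$ bits:

- the $3m$ bits $\alpha_i,\beta_i,\gamma_i$ and the $c$ bits of $d(x)$;
- $c$ bits encoding the head of $\nu(x)$;
- $m$ bits indicating the colour of $x$ if $x$ is stored at $x$, and all zero otherwise;
- one bit telling whether entry $0$ of $q(x)$ is lowered, and one bit for the mark.

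The instruction and $y_1(x),\dots,y_m(x)$ determine $\nu(x)$. An infinite name is in the indicated register. For a finite name, that register holds the first $r(x,0)$ blocks, and the only block which can be missing is $d(x)$.

Let $e_1e_2\cdots$ be the concatenation of the instructions of $x,Tx,T^2x,\dots$, and put

$$z(x)=\sum_{j\ge1}2e_j3^{-j},\qquad h(x)=\big(z(x),g(x),y_1(x),\dots,y_m(x)\big).$$

**Construct the core.** Starting from $z_0=z$, the network computes for $j=1,\dots,K$

$$e_j=R(3z_{j-1}-1)-R(3z_{j-1}-2),\qquad z_j=3z_{j-1}-2e_j.$$

On input $z(x)$, this yields the instruction of $x$, and $z_K=z(Tx)$. The network outputs $z_K$, $g$, and

$$y_i'=R(y_i+\alpha_i-1)+\tfrac1B R(y_i+\beta_i-1)+R\big(\tfrac{1+d}B+\gamma_i-1\big),$$

where $\alpha_i,\beta_i,\gamma_i,d$ are read linearly from $e_1,\dots,e_K$. We call this network $U_{m,c}$. It has dimension $m+2$ and $2K+3m=11m+4c+4$ ReLU units, and it depends only on $m$ and $c$.

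**Proposition 11** *If $T$ forgets at rate $c$ with $m$ exceptions, then $U_{m,c}$ is an exact core for $T$.*

**Proof** We have $R(y+\alpha-1)=\alpha y$ for $y\in[0,1]$ and $\alpha\in\{0,1\}$. So by (6) the network maps $h(x)$ to $h(Tx)$.

Suppose that $h(x)=h(x')$ and $x\ne x'$. Then $h(T^tx)=h(T^tx')$ for all $t$. The values of $g$ and the marks agree, so $x$ and $x'$ merge. At the last time at which their orbits differ, we obtain two siblings with the same embedding and hence the same name. This is impossible, so $h$ is injective. □

The size of $U_{m,c}$ is $12m+4c+6\le12(m+c)$. Propositions 9 and 11 therefore give our first main result.

**Theorem 12** *For every self-map $T$ of a non-empty set of at most continuum cardinality, and in particular for the single-step operator of every logic program,*

$$\varphi(T)-5\ \le\ \operatorname{size}(T)\ \le\ 12\,\varphi(T).$$

*The upper bound is attained by a ReLU network $U_{m,c}$. If $\varphi(T)<\infty$ and $\mu$ is the least number of exceptions with which $T$ forgets at some finite rate, then the least dimension of an exact algebraic core lies between $\mu$ and $\mu+2$.*

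In particular, thresholds, products and freely chosen real weights save at most a constant factor over the fixed networks $U_{m,c}$.

## 5. Continuous Embeddings

The embeddings of [1] are homeomorphisms onto their images, while those of Section 4 need not be continuous. We now impose continuity. In this section $P$ is acyclic, $T=T_P$, and $M$ is the fixed point. We call $T$ *eventually injective* if it is injective on $T^r(\mathcal I)$ for some $r\ge0$.

The first lemma is a zero-dimensional form, with a single real coordinate, of a linearization theorem of Janoš [11].

**Lemma 13** *If $T$ is injective on $Y=T^r(\mathcal I)$, then there is a continuous injective $g:Y\to\mathbb R$ with $g(Ty)=g(y)/2$.*

**Proof** Let $Y'=Y\setminus\{M\}$. Let $Y_n$ consist of those $y\in Y'$ whose first disagreement with $M$ is at $A_n$. Each $Y_n$ is compact and open in $Y$. The inverse of $T|_Y$ maps the closed set $Y_n\cap T(Y)$ continuously into $Y_1\cup\dots\cup Y_{n-1}$. Recall that a locally constant function on a non-empty closed subset of the Cantor space has a locally constant extension with the same range.

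We define a locally constant $\tau:Y'\to\{1,2,\dots\}$ with $\tau(Ty)=\tau(y)+1$ by recursion on $n$. The equation prescribes $\tau$ on $Y_n\cap T(Y)$, and we extend it to $Y_n$ without new values. If $Y_n\cap T(Y)$ is empty, we put $\tau=n$ on $Y_n$.

Each set $\tau^{-1}(k)$ meets only finitely many $Y_n$, and is therefore compact. Indeed, if it meets $Y_n$, then $n=k$ or $Y_n$ meets $T(\tau^{-1}(k-1))$, which by induction is a compact subset of $Y'$. Hence $\tau(y)\to\infty$ as $y\to M$.

Let $y\ne y'$ be points of $Y'$ with $\tau(y)=\tau(y')$. Following preimages in $Y$, we reach points $y_0,y_0'\notin T(Y)$ after finitely many steps. They are distinct, because $\tau$ increases along orbits. The same recursion, with two additional prescribed values, gives a locally constant $\kappa:Y'\to\{0,1\}$ with $\kappa\circ T=\kappa$, $\kappa(y_0)=0$ and $\kappa(y_0')=1$. It separates $y$ from $y'$, and also all nearby pairs. By the Lindelöf property, countably many such functions $\kappa_1,\kappa_2,\dots$ separate all these pairs. Put $g(M)=0$ and

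$$g(y)=2^{-\tau(y)}\Big(1+\sum_{i\ge1}3^{-i}\kappa_i(y)\Big).$$

The second factor lies in $[1,3/2]$, so $g(y)$ determines $\tau(y)$ and all $\kappa_i(y)$. Thus $g$ is injective. It is continuous, and $g\circ T=g/2$. □

A *$j$-pair* is a pair $I,J$ with $T^jI\ne T^jJ$ and $T^{j+1}I=T^{j+1}J$. The next two lemmas show that such pairs are dense for the program and cannot be dense for the network.

**Lemma 14** *If $P$ is locally finite and $T$ is not eventually injective, then every non-empty open subset of $\mathcal I$ contains a $j$-pair for every $j\ge0$.*

**Proof** The open set contains all interpretations with certain prescribed values on a finite set $C$ of atoms. Let $D$ consist of the atoms reachable from $C$ in at most $j+1$ steps from a body atom to a head. By local finiteness, $D\subseteq\{A_1,\dots,A_\ell\}$ for some $\ell$.

By assumption there is an $(\ell+j)$-pair. Applying $T^\ell$ gives a $j$-pair $I_1,J_1$ which agrees on the first $\ell$ atoms. Overwrite both interpretations on $C$ with the prescribed values, obtaining $I$ and $J$.

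Let $i\le j+1$. On $D$, we have agreement between $T^iI$ and $T^iJ$, and also between $T^iI_1$ and $T^iJ_1$, because both pairs agree on the first $\ell$ atoms. Outside $D$, the overwriting has no effect on the $i$-th iterates. So $T^iI,T^iJ$ differ at exactly the same atoms as $T^iI_1,T^iJ_1$. Hence $I,J$ is a $j$-pair. □

**Lemma 15** *If $T$ has an exact tame core of dimension $m$ under a continuous embedding, then for some $j\le m$ some non-empty open subset of $\mathcal I$ contains no $j$-pair.*

**Proof** Partition $\mathbb R^m$ into finitely many cells on which $F^0,\dots,F^{m+1}$ are $C^1$ of constant rank. Their preimages under $h$ are locally closed and cover $\mathcal I$. One of them is somewhere dense and therefore has interior. So there are a cell $Z$ and a non-empty open set $U$ with $h(U)\subseteq Z$.

The fibres of $F^j|_Z$ are submanifolds of a common dimension $\delta_j$, and each is contained in a fibre of $F^{j+1}|_Z$. Thus $0=\delta_0\le\dots\le\delta_{m+1}\le m$, and $\delta_j=\delta_{j+1}$ for some $j\le m$.

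Take $I\in U$. By the rank theorem, $h(I)$ has an open neighbourhood $V$ in $Z$ such that the fibres of $F^{j+1}|_V$ are connected. Each of them is a disjoint union of fibres of $F^j|_V$. These have the same dimension and so are open in it. Hence the two maps have the same fibres in $V$, and $U\cap h^{-1}(V)$ contains no $j$-pair. □

**Theorem 16** *For a locally finite acyclic program, the following are equivalent:*

*(i) $T_P$ has an exact tame core under a continuous embedding;*

*(ii) $T_P$ has an exact core without hidden units under a continuous embedding;*

*(iii) $T_P$ is eventually injective.*

*If $T_P$ is injective on $T_P^r(\mathcal I)$, one can use the linear core*

$$F(u_0,\dots,u_{r-1},v)=(u_1,\dots,u_{r-1},0,v/2),$$

*which is $F(v)=v/2$ for $r=0$. Conditions (ii) and (iii) are equivalent for all acyclic programs.*

**Proof** Clearly (ii) implies (i). Lemmas 14 and 15 show that (i) implies (iii), and only this step uses local finiteness. Condition (ii) implies (iii) directly, because $\ker L^m=\ker L^{m+1}$ for the linear part $L$ of an affine map of $\mathbb R^m$.

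Assume (iii), and take $Y$ and $g$ from Lemma 13. Enumerate the clopen sets disjoint from $Y$ as $U_1,U_2,\dots$, and put $\psi=\sum_i3^{-i}\mathbf 1_{U_i}$. This continuous function vanishes exactly on $Y$ and is injective outside $Y$. Let

$$h(I)=\big(\psi(I),\psi(TI),\dots,\psi(T^{r-1}I),\ g(T^rI)\big).$$

Then $h$ is continuous and $F\circ h=h\circ T$. If $h(I)=h(J)$, then $T^rI=T^rJ$. If also $I\ne J$, they form a $j$-pair for some $j<r$. Since $\psi(T^jI)=\psi(T^jJ)$, both points lie in $Y$. This contradicts the injectivity of $T$ on $Y$. □

**Example 17** Local finiteness cannot be dropped. Write interpretations as binary sequences. Let $T(0^k1av)=0^{k+2}1v$, where $a$ is a bit, and let $T(0^\omega)=0^\omega$. Each output bit depends only on earlier input bits, so $T$ is the operator of an infinite acyclic ground program. It is not eventually injective, since $T^j(\mathcal I)$ contains every sequence beginning with $0^{2j}1$.

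Put $h(0^k1v)=2^{-k}(1,\sum_{i\ge1}2v_i3^{-i})$ and $h(0^\omega)=(0,0)$. This embedding is continuous, and under it

$$F(\rho,y)=\tfrac14\big(\rho,\ 3y-2R(3y-\rho)+2R(3y-2\rho)\big)$$

is an exact core. ⋆

## 6. Evaluation

By Theorem 12, the size of exact algebraic cores can be estimated without looking at networks. For lower bounds we use the following observation.

**Lemma 18** *Let $H\ge1$ and $\beta\ge0$ be integers, and let $X_0,\dots,X_H\subseteq X$ be non-empty. If every point of $X_{t+1}$ has at least $2^\beta$ preimages in $X_t$, for all $t<H$, then $\varphi(T)\ge\min(H,\beta)$.*

**Proof** Let $T$ forget at rate $c$ with $m<H$ exceptions. Fewer than $2^\beta$ words are shorter than $\beta$. Starting in $X_H$, we can therefore repeatedly choose a preimage whose name has length at least $\beta$. Applying (1) to the last point gives $(H-m)\beta\le cH$. Hence $m+c\ge\frac mH H+(1-\frac mH)\beta\ge\min(H,\beta)$. □

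**The worst case.** The construction in [1] uses $2^n$ hidden units for $T_{P,n}$, with a fixed embedding and one hidden layer. With a free embedding and free depth, the answer is as follows.

**Theorem 19** *Let $n\ge1$ and $k=\lceil\sqrt n\,\rceil$. The network $U_{k,k}$, of size $16k+6$, is an exact core for every self-map of a set with $2^n$ elements, and hence for $T_{P,n}$ for every program $P$. On the other hand, $\operatorname{size}(T_{P_3,n})\ge\sqrt{n/2}-7$.*

**Proof** Let $D(u)$ be the number of points whose orbits contain $u$. Non-periodic siblings are reached from disjoint sets of points. So every $v$ has at most $2^k$ non-periodic preimages $u$ with $D(u)\ge2^{-k}D(v)$. Give these distinct names of length $k$, and give the other non-periodic points distinct infinite names.

Along an orbit, $D$ is non-decreasing and lies between $1$ and $2^n$. It is multiplied by more than $2^k$ at each infinite name. So there are at most $n/k\le k$ infinite names on an orbit, and Proposition 11 applies.

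For $P_3$, the atoms with a fixed value of $i+j$ form a *diagonal*. The operator shifts every diagonal by one place and discards its last entry. Let $H$ be maximal with $H(2H+1)\le n$, so that $H>\sqrt{n/2}-2$. We may assume $H\ge1$. The diagonals of lengths $H+1,\dots,2H$ lie among the first $n$ atoms. Let $X_t$ consist of the interpretations contained in the last $H-t$ places of these diagonals. Each point of $X_{t+1}$ has $2^H$ preimages in $X_t$. Lemma 18 and Theorem 12 give the bound. □

**A single conjunction.** Identify $p(s^i(0))$ with $i$. A *run* of an interpretation is a maximal interval of true atoms. The operator of $P_2$ turns a run $[a,b]$ into $[a+2,b+1]$. Thus each run shrinks until it is an isolated atom, and then disappears.

**Proposition 20** *We have $\operatorname{size}(T_{P_2,n})=\Theta((n\log n)^{1/3})$. The full operator $T_{P_2}$ has no exact tame core under any embedding.*

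**Proof** Let $H=\lceil(n\log n)^{1/3}\rceil$, with $n$ large.

*Upper bound.* An interpretation is determined by its image, its last two bits and its isolated atoms. Name each non-empty interpretation by these two bits, followed by the positions of its isolated atoms, using $\lceil\log n\rceil$ bits per position.

After $H$ steps, consecutive runs are separated by more than $H$ false atoms. So at most $n/H+1$ runs remain, and each will be isolated at most once. Declare exceptional the first $H$ times, and all later times with more than $(n/H+1)/H$ isolated atoms. These are at most $2H$ times. At all other times the name has length $O(n\log n/H^2+\log n)=O(H)$. Hence $\varphi=O(H)$.

*Lower bound.* Put $a=\lfloor n/(3H^2)\rfloor$. For each $\ell=1,\dots,H$, reserve $a$ intervals of $3H$ atoms, all disjoint. Let $X_0$ consist of the interpretations which have, in each interval reserved for $\ell$, a single run of length $\ell$ starting at one of the first $H$ places, and no other true atoms. Let $X_t$ be the image of $X_0$ after $t$ steps.

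Runs stay inside their intervals and never touch. At time $t<H$, the $a$ runs of original length $t+1$ are isolated atoms. Each has $H$ possible positions, independently of the other runs, and all disappear in the next step. So every point of $X_{t+1}$ has at least $H^a$ preimages in $X_t$. Since $a\log H=\Theta(H)$, Lemma 18 gives $\varphi=\Omega(H)$. Theorem 12 now gives the first claim.

*The full operator.* Suppose that $F$ is an exact tame core for $T=T_{P_2}$, of dimension $m$. Put $D_0=\mathbb R^m$, and let $D_{i+1}$ be the set of points with infinitely many $F$-preimages in $D_i$. By Section 2.2, $D_{m+1}=\emptyset$.

However, $h(T^iJ)\in D_i$ for every finite $J$, by induction on $i$. Indeed, add to $J$ a run of length $i+1$ far beyond its last atom. The result $J'$ satisfies $T^{i+1}J'=T^{i+1}J$, while $T^iJ'$ takes infinitely many values as the run is moved. This is a contradiction. □

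**The price of continuity.** Theorems 12 and 16 describe different classes of programs, even among finite, locally finite acyclic ones.

**Example 21** Write $I_i$ for the truth value of $p(s^i(0))$. Consider the two operators which make the first three atoms false and satisfy

$$T(I)_{i+3}=I_i\oplus I_{i+1}I_{i+2},\qquad T'(I)_{i+3}=I_iI_{i+1}\oplus I_{i+2}.$$

Each is defined by three clauses in one variable, and the two rules are mirror images.

An interpretation is determined by $T'(I)$, $I_0$ and $I_1$. So $T'$ is injective on its range, and it has a linear core in $\mathbb R^2$ under a continuous embedding.

For $T$, the image and two consecutive bits determine all earlier bits. So every point has at most four preimages, and $U_{0,2}$ is an exact core. But $T$ is not eventually injective. The map $G(I)_i=I_i\oplus I_{i+1}I_{i+2}$ is onto, as one sees by solving from right to left and using compactness. Deleting the first $3k$ bits of $T^kI$ gives $G^kI$. Hence the finitely many closed sets $\{v:uv\in T^k(\mathcal I)\}$ with $|u|=3k$ cover the Cantor space, and one of them has interior. So for some word $w$, the set $T^k(\mathcal I)$ contains all extensions of $w$. Among these, $w001^\omega$ and $w010^\omega$ have the same image. By Theorem 16, $T$ has no exact tame core under a continuous embedding. ⋆

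## 7. Further Work

Theorem 12 does not cover sigmoidal units. Its proof needs the bound (4), which is exponential in the number of rounds, and we do not know whether sigmoidal cores under arbitrary embeddings can represent operators with $\varphi=\infty$. For continuous embeddings, Example 17 shows that programs which are not locally finite require a different criterion, which we have not found. It also remains to determine the optimal size when the core has a single hidden layer, and to study embeddings which must be efficiently computable.

## 8. Related Work

The closest work is the construction of Bader, Hitzler and Hölldobler [1], which builds on [8,9]. It gives approximating networks for prescribed embeddings. Exact representations of finite Horn programs with one coordinate per atom appear in [14]. Odense and d'Avila Garcez [16] give a general definition of semantic encoding, in which several network states may stand for the same interpretation. Our lower bounds depend on each interpretation having a single code, as in [1,9].

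Reading and writing stacks by piecewise linear maps is due to Moore [15], Siegelmann and Sontag [18], and Koiran, Cosnard and Garzon [12]. The network $U_{m,c}$ uses this technique. Those papers simulate machines, whereas Theorem 12 characterizes the maps which embed into a network and bounds its size from both sides. Size bounds for threshold networks implementing automata with input are given in [10].

Several of our tools are borrowed. Bounding the power of a network by counting its polynomial pieces is familiar from [6], and the use of degrees follows Strassen [20]. The tokens in Lemma 8 are a multiplicative weighting scheme in the spirit of [13]. Lemma 10 uses the shortest remaining processing time rule, whose optimality is due to Schrage [17]. The naming in Theorem 19 adapts the heavy-path decomposition of trees [19].

Janoš [11] showed that an injective contraction of a compact metric space is conjugate to a restriction of a homothety of Hilbert space. Edelstein [5] also gave linear representations in $\ell_2$ without injectivity. Theorem 16 decides when finitely many dimensions suffice for an acyclic program, and shows that for locally finite ones no tame nonlinearity enlarges this class.

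## 9. Conclusion

We have studied the core method with exact networks and freely chosen embeddings, and obtained the following results:

(i) Under arbitrary injective embeddings, the least size of an exact algebraic core is $\Theta(\varphi(T_P))$, for every program.

(ii) In the same model, the worst-case size on $n$ atoms is $\Theta(\sqrt n)$, and one network serves all programs.

(iii) Under continuous embeddings, a locally finite acyclic program has an exact tame core if and only if its operator is eventually injective, and then a linear core suffices.

In each case, the network is constrained by the way in which the program identifies interpretations.
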